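# Lower bounds for angle-based tests of partial conditional mean independence with Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many observations the partial martingale difference-angle divergence test needs when the predictor is standard normal in $\mathbb R^p$ and acts through a single index, with a link of Hermite rank $k$. For a bounded, centered, independent control variable and sufficiently accurate residuals, we derive the limiting power. The threshold is $p^{k-1/2}$ for odd $k$, but $p^{k+1/2}$ for even $k$. In the cosine example used to illustrate the test, exact residuals and a valid critical value require asymptotically about $69p^2$ observations for power $1/2$ at level $0.05$. We then consider binary responses without a control variable, and allow any nonrandom probability weight on half-spaces satisfying a fourth moment condition. Averaged over the index, the power is trivial when $n=o(p^{k-1/2}/\Lambda^{k-1})$, where $\Lambda\le\sqrt p$ measures the depth of the half-spaces in the tails. This bound is attained at every order of depth.

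**Keywords:** partial conditional mean independence; projection averaging; high dimension; Hermite rank; permutation test

## 1. Introduction

Let $X$, $Y$ and $Z$ take values in separable Hilbert spaces, and consider the hypothesis

$$H_0:\ \mathbb E(Y\mid X,Z)=\mathbb E(Y\mid Z)\quad\text{almost surely.}\tag{1.1}$$

Bian and Zhang [1] measure departures from (1.1) by the partial martingale difference-angle divergence (pMDAD). It averages the squared covariance between the residual and the indicator of a random half-space. They show that it vanishes exactly under $H_0$ and can be estimated consistently. From simulations with cosine and quadratic terms, they also report that the power hardly depends on the dimension, and they suggest projection as the reason. We ask how far consistency can be made uniform in the dimension, both for their weight on half-spaces and for other weights.

Averaging over half-spaces underlies the martingale difference divergence (MDD) [2], its versions with control variables [3, 4], and the projection statistics in [5–7]. In high dimension, [8, 9] showed that distance-based measures mainly detect linear dependence. The closest result to ours is [10], where sample sizes of order $p^{k-1/2}$ arise for detecting a difference in $k$th moments with smooth radial kernels. [11] studied projection tests of independence in high dimension and proposed an arcsine kernel with a scale parameter. It is also classical that half-spaces through the origin do not detect even, mean-zero functions on the sphere [12].

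We obtain two results that, to our knowledge, are new. First, pMDAD loses a full factor $p$ relative to the MDD kernel at every even Hermite rank, and we find its exact limiting power. Second, we give an attained lower bound for a general weight, which may be anisotropic, discrete, and tuned to $n$, $p$ and the link. Under a fourth moment condition, weights of depth $O(\log p)$ improve on $p^{k-1/2}$ by logarithmic factors at most. The best order is $p^{k/2}$, and it is reached by half-spaces of probability about $\exp(-\sqrt p/2)$.

Section 2 evaluates pMDAD at single-index alternatives, and Section 3 derives the power of its test. Section 4 treats general weights, and Section 5 concludes. The proofs are collected in the Appendix.

## 2. The angle divergence at single-index alternatives

Let $X\in\mathbb R^p$ and $U=Y-\mathbb E(Y\mid Z)$. Following [1], take independent $t\sim N(0,1)$, $\gamma_X\sim N(0,I_p)$ and $\gamma_Z\sim N(0,Q)$. Write $\langle z,z'\rangle_Q=\langle Qz,z'\rangle$, and use primes for independent copies. Then $\mathrm{pMDAD}=\mathbb E[\langle U,U'\rangle\theta]$, where

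$$\theta=\arcsin\frac{1+\langle X,X'\rangle+\langle Z,Z'\rangle_Q}{NN'},\qquad N^2=1+\|X\|^2+\|Z\|_Q^2.\tag{2.1}$$

Regard $\Psi(x,z)=\sqrt{\pi/2}\,\operatorname{sign}(\langle x,\gamma_X\rangle+\langle z,\gamma_Z\rangle-t)$ as a square integrable function of $(t,\gamma_X,\gamma_Z)$. Sheppard's formula gives $\theta=\langle\Psi(X,Z),\Psi(X',Z')\rangle$. Since $\mathbb EU=0$,

$$\mathrm{pMDAD}=\|\mathbb E[U\otimes\Psi]\|^2=2\pi\,\mathbb E_{t,\gamma}\big\|\mathbb E[U\,I(\langle X,\gamma_X\rangle+\langle Z,\gamma_Z\rangle>t)]\big\|^2.\tag{2.2}$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $He_j$ be the monic Hermite polynomials. A square integrable function

$$g=\sum_{j\ge k}g_jHe_j/\sqrt{j!},\qquad g_k\ne0,\quad k\ge1,$$

has *Hermite rank* $k$. For jointly normal standard variables $\xi,\zeta$ with correlation $\rho$, Mehler's formula gives

$$\mathbb E[g(\xi)I(\zeta>t)]=\sum_{j\ge k}g_j\beta_j(t)\rho^j,\qquad \beta_j(t)=\frac{\phi(t)He_{j-1}(t)}{\sqrt{j!}}.\tag{2.3}$$

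We use the following model.

**(B1)** $X\sim N(0,I_p)$, $u$ is a unit vector, and $Y=m(Z)+U$ is real. The pair $(\langle X,u\rangle,U)$ has a fixed law and is independent of the part of $X$ orthogonal to $u$. Moreover, $\mathbb EU^4<\infty$ and $\mathbb E(U\mid X)=g(\langle X,u\rangle)$, where $g$ has Hermite rank $k$. The element $Z$ has a fixed law, is bounded and centered, and is independent of $(X,U)$.

The size of the effect, $\mathbb E\{\mathbb E(Y\mid X,Z)-\mathbb E(Y\mid Z)\}^2=\sum_jg_j^2$, does not depend on $p$. The case $Z=0$ is allowed. Let $k^*$ be the smallest odd integer with $k^*\ge k$.

**Proposition 1.** *Under (B1), $p^{k^*}\mathrm{pMDAD}\to\kappa>0$ as $p\to\infty$, where, with $(-1)!!=1$,*

$$\kappa=\begin{cases}\{(k-2)!!\}^2\,\dfrac{(2k-1)!!}{k!}\,g_k^2,&k\text{ odd},\\[3mm] \{(k-1)!!\}^2\Big\{\dfrac{(2k-1)!!}{k!}\,g_k^2+\dfrac{(2k+1)!!}{(k+1)!}\,g_{k+1}^2\Big\},&k\text{ even}.\end{cases}$$

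Parity matters because $t$ has variance one, while the projection has variance of order $p$. The standardized threshold is therefore of order $p^{-1/2}$, and $\beta_j(0)=0$ for even $j$.

## 3. Asymptotic power of the pMDAD test

For an i.i.d. sample with residuals $\hat U_i$, the statistic of [1] is $T_n=n^{-1}\sum_{i,j}\langle\hat U_i,\hat U_j\rangle\theta_{ij}$. Its permutation test recomputes $T_n$ after each of $B$ independent uniform permutations of the $X_i$. It rejects when

$$1+\sum_{b=1}^BI(T_n^{(b)}\ge T_n)<\alpha(B+1).$$

We keep $\alpha$ and $B$ fixed, with $\alpha(B+1)>1$; the rule in [1] gives $B=200$ for large $n$. Since $\theta_{ii}=\pi/2$, the test is unchanged if $T_n$ is replaced by

$$T_n^\circ=\frac1n\sum_{i\ne j}\langle\hat U_i,\hat U_j\rangle\theta_{ij}.$$

**(B2)** The residuals are computed from $\{(Y_i,Z_i)\}_{i=1}^n$ and satisfy $\sum_i(\hat U_i-U_i)^2=o_P(\min(n,p)^{1/2})$.

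Exact residuals satisfy (B2). So do the kernel residuals of [1] when $m$ is constant, $Z$ has compact support, and the bandwidth $h$ decreases slowly enough. Indeed, for a kernel supported on $[0,1]$ and lying between positive constants there, the expected sum is at most $C\,\mathbb E\sum_i1/\#\{j:\|Z_j-Z_i\|\le h\}$. This is at most $C$ times the number of balls of radius $h/2$ needed to cover the support.

For independent standard normal $G_0,\dots,G_B$, put

$$\Pi_B(x)=P\Big\{1+\sum_{b=1}^BI(G_b\ge G_0+x)<\alpha(B+1)\Big\}.$$

Then $\Pi_B(0)\le\alpha$ and $\Pi_B(\infty)=1$.

**Theorem 2.** *Assume (B1) and (B2). Let $n,p\to\infty$ with $n/p^{k^*-1/2}\to\lambda\in[0,\infty]$. The power of the pMDAD permutation test converges to*

$$\Pi_B\Big(\frac{\lambda\kappa}{\sqrt2\,\mathbb EU^2}\Big).$$

Thus a centered quadratic or cosine effect requires order $p^{5/2}$ observations.

We next consider the simulation model of [1], in which $X$ and $Z$ are dependent and the response is a vector.

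**Example 1** ([1], Example 1(ii)). *Let $Z,e_1,e_2$ be independent $N(0,I_p)$ vectors and let $Q=I_p$. Put $X=Z+e_1$ and $Y=2Z+\cos X+e_2$, with the cosine applied coordinatewise. Then*

$$U=\cos X-e^{-1/2}\cos Z+e_2,$$

*and its coordinates have variance $\sigma^2=(3+e^{-4}-e^{-1}-e^{-3})/2$. The matched null model is $Y=2Z+\varepsilon U$, where $\varepsilon$ is an independent fair sign.*

**Theorem 3.** *In Example 1, use exact residuals and let $n,p\to\infty$ with $n/p^2\to\lambda<\infty$. Then*

$$T_n^\circ\xrightarrow{d}N\Big(\frac{31\lambda}{108e^2},\frac{14\sigma^4}{9}\Big).$$

*Under the matched null, the same limit holds with mean zero. Consequently, among tests $\{T_n^\circ>c_n\}$ with nonrandom $c_n$ and asymptotic level $\alpha$ under that null, the largest limiting power is*

$$\Phi\{\lambda/\lambda_0-\Phi^{-1}(1-\alpha)\},\qquad\lambda_0=\frac{36\sqrt{14}\,e^2\sigma^2}{31}\approx41.7.$$

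**Remark 1.** At level $0.05$, limiting power $1/2$ requires $n\approx69p^2$. Table 1 of [1] reports a rejection rate of $0.999$ at $p=100$ and $n=30$. That experiment uses estimated residuals and permutes an $X$ which depends on $Z$, so its level is not guaranteed. Scenarios (iv) and (v) of the same table satisfy $\mathbb E(Y\mid X,Z)=2Z$, and hence $H_0$, yet they are also rejected at high rates. The table therefore does not contradict Theorem 3.

## 4. General weights on half-spaces

One could try to improve the test by changing the laws of the direction and the threshold. We bound the possible gain in the case where $Z$ is absent, so that no regression function has to be estimated.

**(B3)** $X$ is a centered Gaussian element of a separable Hilbert space, and $\xi\sim N(0,I_p)$ is a vector of continuous linear functionals of $X$. The response takes values $\pm1$, with $\mathbb E(Y\mid X)=g(\langle\xi,u\rangle)$. Here $u$ is a unit vector and $g:\mathbb R\to[-1,1]$ is a fixed function of Hermite rank $k$.

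For a functional predictor, $\xi$ may consist of $p$ standardized principal component scores. Bounded links exist for every rank, by linear independence of the $He_j$. For example, $(\cos x-e^{-1/2})/2$ has rank two.

Write a half-space as $H=\{x:\zeta(x)>t\}$, where $\zeta$ is a continuous linear functional with $\operatorname{Var}\zeta(X)=1$. Put $v=\mathbb E[\zeta(X)\xi]$, so that $\|v\|\le1$. Let $\nu$ be a nonrandom probability measure on half-spaces. It may depend on $n$, $p$, $g$ and the law of $X$, but not on $u$. Define

$$\chi(x)(H)=I(x\in H)-P(X\in H),\qquad K(x,x')=\langle\chi(x),\chi(x')\rangle_{L^2(\nu)},$$

and $s^2=\mathbb EK(X,X')^2$. The statistics without and with diagonal terms are

$$S_n=\frac1n\sum_{i\ne j}Y_iY_jK(X_i,X_j),\qquad V_n=\frac1n\int\Big\{\sum_i(Y_i-\bar Y)I(X_i\in H)\Big\}^2d\nu(H).$$

For the weights of [1] and residuals $Y_i-\bar Y$, we have $T_n=2\pi V_n$.

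**Definition 1.** *(Depth.) Suppose that $\delta=\int\phi(t)^2\|v\|^2d\nu>0$. The depth of $\nu$ is*

$$\Lambda=\min\{\log(1/\delta),\sqrt p\}.$$

Let $\bar P$ be the law of the sample when $u$ is first drawn uniformly from the unit sphere. Let $P_0$ be its law when $Y$ is a fair sign independent of $X$.

**Theorem 4.** *Assume (B3), and let $n,p\to\infty$. Suppose that*

$$\mathbb EK(X,X')^4=o(ns^4)\tag{4.1}$$

*and*

$$n=o\big(p^{k-1/2}/\Lambda^{k-1}\big).\tag{4.2}$$

*Then:*

(i) $\sup_c|\bar P(S_n>c)-P_0(S_n>c)|\to0$;

(ii) *the permutation test based on $S_n$ rejects with $\bar P$-probability tending to $\Pi_B(0)\le\alpha$.*

*If $n\delta^2/p\to\infty$, then (4.1) is automatic, and under (4.2) both conclusions also hold for $V_n$.*

Condition (4.1) is the fourth moment condition in Hall's limit theorem for U-statistics [13]. We do not require a normal limit. The next theorem shows that (4.2) cannot be relaxed at any order of depth.

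**Theorem 5.** *Assume (B3) with $X=\xi\sim N(0,I_p)$, and let $p\to\infty$.*

(i) *Let $4\sqrt k\le\tau\le p^{1/4}$, and let $\nu$ be the law of $\{x:\langle x,v\rangle>\tau\}$ for a uniform unit vector $v$. Then $\Lambda\asymp\tau^2$ and $\mathbb EK^4=O(s^4)$. For every $u$, the permutation test based on $S_n$ has power tending to one whenever $n\Lambda^{k-1}/p^{k-1/2}\to\infty$.*

(ii) *Let the threshold instead have Lebesgue measure, so that $K$ is a positive multiple of the doubly centered MDD kernel $-\|x-x'\|$. The power then tends to one whenever $n/p^{k-1/2}\to\infty$.*

These tests have level $\alpha$ for every $n$, because mean independence of a binary response is independence. In the model of Theorem 5, a link of rank two needs order $p^{5/2}$ observations with pMDAD. Any sample size of order larger than $p^{3/2}$ suffices with the MDD kernel, and any of order larger than $p$ suffices with $\tau=p^{1/4}$.

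**Remark 2.** The order $p^{k/2}$ also appears in computational lower bounds for single-index models [14]. Smoothing at scale $p^{1/4}$ was used in [15] to reach it by gradient descent. Theorem 4 concerns averages over half-spaces and is not a lower bound for all tests. In the model of Theorem 5, the Vapnik–Chervonenkis inequality shows that the supremum over half-spaces is consistent once $n/p\to\infty$.

## 5. Conclusions

In the Gaussian models considered here, projection averaging does not remove the effect of dimension. The weight defining pMDAD pays an additional factor $p$ at even Hermite ranks. Other weights avoid this loss, and under (4.1) their depth determines the best possible gain. Non-Gaussian predictors and weights chosen from the data are not covered.

## References

1. J. Bian, Z. Zhang, A new measure of partial conditional mean independence in Hilbert spaces, *Electron. Res. Arch.*, **34** (2026), 411–423.
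2. X. Shao, J. Zhang, Martingale difference correlation and its use in high-dimensional variable screening, *J. Am. Stat. Assoc.*, **109** (2014), 1302–1318.
3. T. Park, X. Shao, S. Yao, Partial martingale difference correlation, *Electron. J. Stat.*, **9** (2015), 1492–1517.
4. C. E. Lee, X. Zhang, Testing conditional mean independence, preprint, arXiv:2611.16227.
5. J. C. Escanciano, A consistent diagnostic test for regression models using projections, *Econom. Theory*, **22** (2006), 1030–1051.
6. I. Kim, S. Balakrishnan, L. Wasserman, Robust multivariate nonparametric tests via projection averaging, *Ann. Stat.*, **48** (2020), 3417–3441.
7. T. Lai, Z. Zhang, Y. Wang, L. Kong, Testing independence of functional variables by angle covariance, *J. Multivar. Anal.*, **182** (2021), 104711.
8. X. Zhang, S. Yao, X. Shao, Conditional mean and quantile dependence testing in high dimension, *Ann. Stat.*, **46** (2018), 217–246.
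9. C. Zhu, X. Zhang, S. Yao, X. Shao, Distance-based and RKHS-based dependence metrics in high dimension, *Ann. Stat.*, **48** (2020), 3366–3394.
10. J. Yan, X. Zhang, Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders, *Biometrika*, **110** (2023), 411–430.
11. Y. Zhang, L. Zhu, Projective independence tests in high dimensions: the curses and the cures, *Biometrika*, **111** (2024), 1013–1027.
12. B. Rubin, Inversion and characterization of the hemispherical transform, *J. Anal. Math.*, **77** (1999), 105–128.
13. P. Hall, Central limit theorem for integrated square error of multivariate nonparametric density estimators, *J. Multivar. Anal.*, **14** (1984), 1–16.
14. A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna, Computational-statistical gaps in Gaussian single-index models, *Conference on Learning Theory*, 2024.
15. A. Damian, E. Nichani, R. Ge, J. D. Lee, Smoothing the landscape boosts the signal for SGD: optimal sample complexity for learning single index models, *Advances in Neural Information Processing Systems*, 2023.
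16. K. H. Huang, X. Liu, A. B. Duncan, A. Gandy, A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing, *Conference on Learning Theory*, 2023.
17. A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.*, **8** (2001), 233–248.
18. D. Slepian, On the symmetrized Kronecker power of a matrix and extensions of Mehler's formula for Hermite polynomials, *SIAM J. Math. Anal.*, **3** (1972), 606–616.

## Appendix

Throughout, $p$ is large, and the constants $c,C>0$ do not depend on $n$, $p$, $u$ or $\nu$. Let $\rho_0$ be one coordinate of a uniform unit vector in $\mathbb R^p$. We use the standard facts

$$\mathbb E\rho_0^{2j}\sim(2j-1)!!\,p^{-j},\qquad P(\rho_0^2>x)\le2e^{-px/2}.$$

For i.i.d. $M_i$ and a symmetric kernel $f$, Hoeffding's variance formula gives

$$\frac1n\sum_{i\ne j}f(M_i,M_j)=(n-1)\mathbb Ef+O_P\big(\sqrt n\,\|\mathbb E(f\mid M_1)\|_2+\|f\|_2\big).\tag{A.1}$$

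The identity $He_j(t)=\mathbb E(t+\mathrm iG_0)^j$ gives $|He_j(t)|\le(|t|+\sqrt j)^j$. Combining this with $j^j\le e^jj!$, and using Parseval's identity, we obtain

$$\beta_j(t)^2\le\phi(t)^2\{4e\max(1,t^2)\}^{j-1},\qquad\sum_{j\ge1}\beta_j(t)^2=\Phi(t)\Phi(-t)\le e^{-t^2/2}.\tag{A.2}$$

### Proof of Proposition 1

Put $\rho=\langle u,\gamma_X\rangle/\|\gamma_X\|$ and $\tau=(t-\langle Z,\gamma_Z\rangle)/\|\gamma_X\|$. By (2.2) and (2.3),

$$\mathrm{pMDAD}=2\pi\,\mathbb E_{t,\gamma}\Big\{\sum_{j\ge k}g_j\rho^j\,\mathbb E_Z\beta_j(\tau)\Big\}^2.$$

Here $\rho$ has the law of $\rho_0$ and is independent of $(t,\gamma_Z,\|\gamma_X\|)$. Also $\mathbb E\tau^4=O(p^{-2})$ and $\mathbb E_Z\tau=t/\|\gamma_X\|$. By (A.2), the terms with $j>k^*$ sum to at most $C|\rho|^{k^*+1}$ in absolute value.

Each $\beta_j$ has bounded derivatives and the parity of $j-1$. Hence

$$\begin{aligned}j\text{ odd}:&\quad\beta_j(\tau)=\beta_j(0)+O(\tau^2),&&2\pi\beta_j(0)^2=\{(j-2)!!\}^2/j!,\\ j\text{ even}:&\quad\beta_j(\tau)=\beta_j'(0)\tau+O(\tau^2),&&2\pi\beta_j'(0)^2=\{(j-1)!!\}^2/j!.\end{aligned}$$

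Up to an $L^2$ error $O(p^{-(k^*+1)/2})$, the sum in braces is therefore $g_k\beta_k(0)\rho^k$ for odd $k$. For even $k$, it is

$$g_k\beta_k'(0)\rho^kt/\|\gamma_X\|+g_{k+1}\beta_{k+1}(0)\rho^{k+1}.$$

These two terms are orthogonal, and $\mathbb E\|\gamma_X\|^{-2}\sim1/p$. Taking second moments gives $\kappa$. ∎

### Proof of Theorem 2

**Step 1: Linearization of the kernel.** Let $\tilde X\sim N(0,I_{p-1})$ be the part of $X$ orthogonal to $u$, and let $A=1+\langle X,u\rangle^2$. In this step, norms integrate only over independent $\tilde X,\tilde X'$.

Let $q$ be the argument of the arcsine in (2.1). Moments and inverse moments of the chi-squared law give

$$\|N^{-1}\|_8\le Cp^{-1/2},\qquad\|N^{-1}-p^{-1/2}\|_8\le CA/p,\qquad\|\langle\tilde X,\tilde X'\rangle\|_8\le C\sqrt p.$$

Thus $\|q\|_4^2\le CAA'/p$ and $\|q-\langle\tilde X,\tilde X'\rangle/p\|_2\le CAA'/p$. Since $|\arcsin q-q|\le q^2$,

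$$\|\theta-\langle\tilde X,\tilde X'\rangle/p\|_2\le CAA'/p.\tag{A.3}$$

**Step 2: Decomposition of the statistic.** Write the original or a permuted sample as $(X_i,Y_{\pi(i)},Z_{\pi(i)})$, where $\pi$ is the identity or is uniform. Let $\mathcal F$ be generated by the permutations and all $(\langle X_i,u\rangle,U_i,Z_i)$. The $\tilde X_i$ are independent of $\mathcal F$, and $w_i=\hat U_{\pi(i)}$ is $\mathcal F$-measurable.

Put $\Psi_i=\Psi(X_i,Z_{\pi(i)})$ and $\bar\Psi_i=\mathbb E(\Psi_i\mid\mathcal F)$. Double centering in (A.3) gives, for $i\ne j$,

$$\langle\Psi_i-\bar\Psi_i,\Psi_j-\bar\Psi_j\rangle=\langle\tilde X_i,\tilde X_j\rangle/p+r_{ij},\qquad\mathbb E(r_{ij}^2\mid\mathcal F)\le CA_i^2A_j^2/p^2.$$

Given $\mathcal F$, the remainder $r_{ij}$ has mean zero in each of $\tilde X_i$ and $\tilde X_j$.

Now apply (A.3) with identical values of the variables held fixed. The linear kernel has mean zero and operator norm $1/p$, and the operator norm of the remainder is at most its $L^2$ norm. Therefore

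$$\|\bar\Psi_i\|^2\le CA_i^2/p,\qquad\|\operatorname{Cov}(\Psi_i\mid\mathcal F)\|_{\rm op}\le CA_i^2/p.$$

Define

$$M=\frac1n\sum_iw_i^2A_i^2,\qquad\mu=\frac1{\sqrt n}\sum_iw_i\bar\Psi_i,\qquad L=\frac1{np}\sum_{i\ne j}w_iw_j\langle\tilde X_i,\tilde X_j\rangle.$$

We have $M=O_P(1)$ by (B1), (B2) and $\max_iA_i=O_P(\log n)$. Expand $T_n^\circ$ using $\Psi_i=\bar\Psi_i+(\Psi_i-\bar\Psi_i)$.

- The products of conditional means contribute $\|\mu\|^2+O(M/p)$.
- The $r_{ij}$ contribute a centered term with conditional variance at most $CM^2/p^2$.
- The mixed terms equal $2n^{-1/2}\sum_iw_i\langle\Psi_i-\bar\Psi_i,\ \mu-n^{-1/2}w_i\bar\Psi_i\rangle$. This is centered, with conditional variance at most $CM(\|\mu\|^2+M/p)/p$.

Consequently,

$$T_n^\circ=L+\|\mu\|^2+O_P(p^{-1/2}\|\mu\|+p^{-1}).\tag{A.4}$$

**Step 3: The shift.** By the Cauchy–Schwarz inequality and (B2), replacing $\hat U$ by $U$ changes $\mu$ by $o_P(p^{-1/4})$. Put $f_i=U_{\pi(i)}\bar\Psi_i$, so that $\mathbb E(\|f_i\|^2\mid\pi)\le C/p$.

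For the identity, the $f_i$ are i.i.d. with mean $\mathbb E[U\Psi]$. Thus $\mu=\sqrt n\,\mathbb E[U\Psi]+o_P(p^{-1/4})$.

For a uniform permutation, $\mathbb E(\langle f_i,f_j\rangle\mid\pi)=0$ if $i\ne j$ and $\pi(i)\notin\{i,j\}$. Indeed, $U_{\pi(i)}$ is then centered and independent of $(\bar\Psi_i,f_j)$. The expected number of remaining pairs is at most $3n$, so $\mu=o_P(p^{-1/4})$.

By (A.4), the original statistic is

$$L+n\,\mathrm{pMDAD}+o_P(p^{-1/2}+n\,\mathrm{pMDAD}),$$

and each permuted statistic is its own $L$ plus $o_P(p^{-1/2})$.

**Step 4: The joint limit.** Put $\hat\sigma^2=n^{-1}\sum_i\hat U_i^2$. Since $\sum_iw_i^4=O_P(n)$,

$$pL=\Big\|n^{-1/2}\sum_iw_i\tilde X_i\Big\|^2-(p-1)\hat\sigma^2+O_P(\sqrt{p/n}).$$

Given $\mathcal F$, the $B+1$ vectors inside these norms are jointly Gaussian, with $p-1$ i.i.d. coordinates. Each coordinate has covariance matrix $(n^{-1}\sum_i\hat U_{\pi_b(i)}\hat U_{\pi_{b'}(i)})_{b,b'}$.

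This matrix tends in probability to $(\mathbb EU^2)I_{B+1}$. To see this, replace $\hat U$ by $U$ using (B2). Two of the permutations agree at $O_P(1)$ indices, and the sum over the other indices is centered with variance $O(n)$.

By the central limit theorem over coordinates, the variables $\sqrt p\,L/(\sqrt2\,\mathbb EU^2)$ converge jointly to $(G_0,\dots,G_B)$. Proposition 1 gives $\sqrt p\,n\,\mathrm{pMDAD}\to\lambda\kappa$, and the theorem follows. ∎

### Proof of Theorem 3

**Step 1: The population value.** Write $\gamma_X=(a_l)$ and $\gamma_Z=(b_l)$. The projection in (2.2) is $\sum_l\{(a_l+b_l)Z_l+a_le_{1l}\}$, with variance $R^2=\sum_l\{(a_l+b_l)^2+a_l^2\}$. Let $\zeta$ be this projection divided by $R$, and put $\rho_l=(a_l+b_l,a_l)^T/R$.

The function $\varphi(z,y)=\cos(z+y)-e^{-1/2}\cos z$ is even and has mean zero under $N(0,I_2)$. Its mean Hessian is

$$J=-e^{-1}\begin{pmatrix}0&1\\1&1\end{pmatrix}.$$

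Hence $\mathbb E(U_l\mid\zeta)=\tfrac12(\rho_l^TJ\rho_l)He_2(\zeta)$ plus terms of degree at least four, whose total $L^2$ norm is at most $C\|\rho_l\|^4$. Therefore

$$\mathbb E[U_lI(\zeta>t/R)]=-\frac{3a_l^2+2a_lb_l}{2eR^3}\,t\,\phi(t/R)+O(\|\rho_l\|^4).$$

We have $R^2/p\to3$, and each fixed inverse moment of $R^2/p$ is eventually bounded. Also $\mathbb E(3a_l^2+2a_lb_l)^2=31$. Summing in (2.2) gives

$$\mathrm{pMDAD}\sim\frac{31p}{4e^2(3p)^3}=\frac{31}{108e^2p^2}.$$

Under the matched null, pMDAD is zero.

**Step 2: The linear kernel.** Put $W=(X,Z)$, $f=\langle U,U'\rangle\theta$ and $f_1=\langle U,U'\rangle\langle W,W'\rangle/(3p)$. For the null, replace $U$ by $\varepsilon U$; this does not affect the estimates in this step.

Evenness gives $\mathbb E[U\otimes W]=0$, so $f_1$ is degenerate. The pairs $(U_l,W_l)$ are centered and i.i.d., with all moments finite, and $\mathbb E\langle W_l,W_l'\rangle^2=7$. It follows that

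$$\mathbb Ef_1^2\to7\sigma^4/9,\qquad\mathbb Ef_1^4=O(1).$$

Expanding the square also gives $\mathbb E(U^TAW)^2\le C\|A\|_{\rm HS}^2$ for every matrix $A$. Thus $f_1$ has operator norm $O(1/p)$.

Hall's theorem [13, Theorem 1] states that, for a symmetric degenerate kernel with integral operator $\mathcal K$, the condition

$$\operatorname{tr}\mathcal K^4+n^{-1}\mathbb Ef_1^4=o\{(\mathbb Ef_1^2)^2\}$$

implies that $n^{-1}\sum_{i\ne j}f_1$ is asymptotically $N(0,2\mathbb Ef_1^2)$. The condition holds because $\operatorname{tr}\mathcal K^4\le\|\mathcal K\|_{\rm op}^2\,\mathbb Ef_1^2$.

**Step 3: The remainder.** The calculation leading to (A.3), with higher moments, gives $\|\theta-\langle W,W'\rangle/(3p)\|_4=O(1/p)$. Since $\|\langle U,U'\rangle\|_4=O(\sqrt p)$, we get $\|f-f_1\|_2=O(p^{-1/2})$.

The positive semidefinite kernel $f$ therefore has operator norm $O(p^{-1/2})$. As $f_1$ is degenerate,

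$$\|\mathbb E(f-f_1\mid U,W)\|_2^2=\|\mathbb E(f\mid U,W)\|_2^2\le Cp^{-1/2}\,\mathrm{pMDAD}.$$

By (A.1), the kernel $f-f_1$ contributes $n\,\mathrm{pMDAD}+o_P(1)$. This proves both limits, and the power formula follows from them. ∎

### Two lemmas for general weights

Assume (B3). Write $K_{ij}=K(X_i,X_j)$ for $i\ne j$, and put

$$\Gamma=\mathbb E[Y\chi(X)],\qquad D(u)=\|\Gamma\|^2,\qquad\mathcal C=\mathbb E[\chi(X)\otimes\chi(X)].$$

Since $\|\mathcal C\|_{\rm op}\le\|\mathcal C\|_{\rm HS}=s$, formula (A.1) gives

$$S_n=(n-1)D(u)+O_P\big(\sqrt{nsD(u)}+s\big).\tag{A.5}$$

**Lemma A.1.** *The $B$ permuted statistics can be coupled with i.i.d. fair signs $Y_i^b$, independent of the data, so that*

$$S_n^{(b)}=\frac1n\sum_{i\ne j}Y_i^bY_j^bK_{ij}+o_P(s).$$

*In particular, $S_n^{(b)}=O_P(s)$.*

*Proof.* In $Y^b$, flip uniformly chosen entries of the surplus sign until the sum equals $\sum_iY_i$. Given the data, the resulting vector $w$ is a uniform rearrangement of $Y$, independently for different $b$.

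The array $\omega_{ij}=w_iw_j-Y_i^bY_j^b$ is conditionally exchangeable. The number of flips is $|\sum_iY_i-\sum_iY_i^b|/2$, so

$$a:=\mathbb E(\omega_{12}^2\mid\text{data})\le C(|\bar Y|+n^{-1/2})=o_P(1).$$

Expand the conditional second moment of $\sum_{i\ne j}\omega_{ij}K_{ij}$ according to the number of distinct indices. It is a linear combination, with coefficients bounded by $Ca$, of

$$\sum_{i\ne j}K_{ij}^2,\qquad\sum_i\Big(\sum_{j\ne i}K_{ij}\Big)^2,\qquad\Big(\sum_{i\ne j}K_{ij}\Big)^2.$$

Each has expectation at most $2n^2s^2$, because $K$ is degenerate. This proves the approximation. The leading term has second moment at most $2s^2$. ∎

The next lemma uses Lindeberg's method; see [16] for a related theorem on a single U-statistic. Put $Y_i^0=Y_i$ and $\eta=nD(u)/s$. Let $\Xi_i^b$ be independent $N(0,\mathcal C)$ elements. Define vectors indexed by $b=0,\dots,B$ through

$$\mathbf S_b=\frac1{ns}\sum_{i\ne j}Y_i^bY_j^bK_{ij},\qquad\mathbf G_b=\frac1{ns}\sum_{i\ne j}\langle\Xi_i^b,\Xi_j^b\rangle.$$

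**Lemma A.2.** *If $F:\mathbb R^{B+1}\to\mathbb R$ has bounded derivatives of orders one to three, then*

$$|\mathbb EF(\mathbf S)-\mathbb EF(\mathbf G)|\le C_F\Big\{\eta+\sqrt\eta+\Big(\frac{\mathbb EK^4}{ns^4}\Big)^{1/2}\Big\},$$

*where $C_F$ depends only on $B$ and the derivative bounds.*

*Proof.* Replace each $Y_i\chi(X_i)$ by $Y_i\chi(X_i)-\Gamma$. This changes $\mathbf S_0$ by at most $\eta+2\sqrt\eta$ in $L^1$.

The $B+1$ vectors belonging to observation $i$ are now centered and mutually uncorrelated. Their covariances are $\mathcal C-\Gamma\otimes\Gamma$ for $b=0$ and $\mathcal C$ otherwise. Replace them by $(\Xi_i^b)_b$, one observation at a time. Coordinate $b$ is affine in the vector being replaced. Its coefficient is $2R^b/(ns)$, where $R^b$ is the sum of the other $n-1$ vectors. Expand $F$ about the value obtained when the vectors of observation $i$ are zero.

The first-order terms have mean zero. The expected second-order terms differ by at most

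$$C_F\,\mathbb E\langle\Gamma,R^0\rangle^2/(ns)^2\le C_FD(u)/(ns).$$

For the remainder, consider the inner product of two vectors from different observations. Its third absolute moment is at most $C\,\mathbb E|K|^3$. For two original vectors this follows from Jensen's inequality. If one is Gaussian, condition on the other and use $\mathbb E\langle x,\Xi\rangle^2=\mathbb E\langle x,\chi(X)\rangle^2$. If both are Gaussian, the moment is at most $Cs^3$.

Conditionally on observation $i$, the Marcinkiewicz–Zygmund inequality now bounds the expected remainder by $C_Fn^{-3/2}\mathbb E|K|^3/s^3$. Sum over $i$ and use $\mathbb E|K|^3\le s(\mathbb EK^4)^{1/2}$. ∎

### Proof of Theorem 4

**Step 1: A lower bound for the noise.** Gaussian integration by parts gives $\mathbb E[\xi I(X\in H)]=\phi(t)v$. Hence

$$\delta=\mathbb E[K(X,X')\langle\xi,\xi'\rangle]\le s\sqrt p.\tag{A.6}$$

**Step 2: An upper bound for the signal.** We claim that

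$$\mathbb E_uD(u)\le Cs\,\Lambda^{k-1}p^{1/2-k}.\tag{A.7}$$

Let $g_u=g(\langle\xi,u\rangle)$. Then $D(u)=\langle K,g_u\otimes g_u\rangle$ and $|\langle g_u,g_{u'}\rangle|\le|\langle u,u'\rangle|^k$. By the Cauchy–Schwarz inequality,

$$\mathbb E_uD(u)\le s\,(\mathbb E\rho_0^{2k})^{1/2}\le Csp^{-k/2}.$$

This proves (A.7) when $\Lambda>\sqrt p/14$.

Otherwise $\delta=e^{-\Lambda}$ and $\Lambda\ge\log(2\pi)>1$. Formula (2.3) gives

$$\mathbb E_uD(u)\le\int\mathbb E\sum_{j\ge k}\beta_j(t)^2\|v\|^{2j}\rho_0^{2j}\,d\nu.$$

We apply (A.2) on three regions.

- If $t^2>2\Lambda$, the series is at most $\delta\rho_0^{2k}$.
- If $t^2\le2\Lambda$ and $\rho_0^2\le(16e\Lambda)^{-1}$, a geometric sum bounds it by $2\phi(t)^2\|v\|^2(8e\Lambda)^{k-1}\rho_0^{2k}$.
- On the remaining region it is at most $\rho_0^{2k}I\{\rho_0^2>(16e\Lambda)^{-1}\}$. The expectation of this is at most $Cp^{-k}\exp\{-p/(64e\Lambda)\}$, which is at most $Cp^{-k}\delta$ because $64e\Lambda^2\le p$.

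Thus $\mathbb E_uD(u)\le C\delta\Lambda^{k-1}p^{-k}$, and (A.6) yields (A.7).

**Step 3: Rejection probabilities.** By (4.2) and (A.7), $\mathbb E_u\eta\to0$. By (4.1) and the two lemmas, bounded smooth functions of $(S_n,S_n^{(1)},\dots,S_n^{(B)})/s$ have asymptotically the same expectations under $\bar P$ as the same functions of $\mathbf G$. This is uniform over functions with common bounds on their values and first three derivatives. It also holds under $P_0$, where $\Gamma=0$.

The coordinates of $\mathbf G$ are i.i.d. Gaussian quadratic forms with variance $2(1-1/n)$. The Carbery–Wright inequality [17] states that $P(|q|\le\epsilon\|q\|_2)\le C\sqrt\epsilon$ for every nonzero quadratic polynomial $q$ in Gaussian variables. The constant is absolute, so the inequality extends to $L^2$ limits. Hence

$$\sup_xP(|\mathbf G_b-x|\le\epsilon)\le C\sqrt\epsilon,\qquad P(|\mathbf G_b-\mathbf G_0|\le\epsilon)\le C\sqrt\epsilon\quad(b\ge1).$$

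Bound each rejection indicator above and below by smooth functions that agree with it outside an $\epsilon$-neighborhood of the boundary. Letting $n\to\infty$ and then $\epsilon\to0$ proves (i). It also proves (ii), because the rank of $\mathbf G_0$ is uniform.

**Step 4: The statistic $V_n$.** If $n\delta^2/p\to\infty$, then $ns^2\to\infty$ by (A.6). Since $|K|\le1$, we have $\mathbb EK^4\le s^2$, and (4.1) follows. Write

$$V_n=\Big\|n^{-1/2}\sum_iY_i\chi(X_i)-\bar Y\,n^{-1/2}\sum_i\chi(X_i)\Big\|^2.$$

Both normalized sums are $O_P(1)$, the first by (A.5), and $\bar Y=O_P(n^{-1/2})$. Therefore

$$V_n=S_n+\mathbb EK(X,X)+O_P(n^{-1/2}).$$

By Lemma A.1, the same holds after permutation. The error is $o_P(s)$, so Step 3 applies. ∎

### Proof of Theorem 5

**Step 1: The fourth moment.** In part (i), $\delta=\phi(\tau)^2$, so $\Lambda\asymp\tau^2$. By Fubini's theorem,

$$\mathbb EK^4=\int\Big\{\mathbb E\prod_{a=1}^4\chi(X)(H_a)\Big\}^2d\nu^{\otimes4}.$$

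Let $\rho_{ab}$ be the inner products of the four unit normals, and let $r=\max_{a<b}|\rho_{ab}|$. For $r\le1/100$, the multivariate Mehler formula [18] expresses the inner expectation as

$$\sum_{(n_{ab})}\prod_{a<b}\frac{\rho_{ab}^{n_{ab}}}{n_{ab}!}\prod_{a=1}^4\phi(\tau)He_{d_a-1}(\tau),\qquad d_a=\sum_{b\ne a}n_{ab}.$$

The sum is over nonnegative integers $n_{ab}=n_{ba}$ with every $d_a\ge1$, because the indicators are centered. The expansion is valid since the correlation matrix has eigenvalues in $(0,2)$, so the density relative to independence is square integrable.

Every term has $j=\sum_{a<b}n_{ab}\ge2$ and $d_a\le j$. Using $(\tau+\sqrt j)^2\le4\max(\tau^2,j)$ and $24e/100<1$, we bound the absolute value of the sum by

$$\phi(\tau)^4\sum_{j\ge2}\frac{(6r)^j}{j!}(\tau+\sqrt j)^{2j-4}\le\phi(\tau)^4\sum_{j\ge2}\frac{(24r)^j}{j!}(\tau^{2j-4}+j^j)\le C\phi(\tau)^4r^2e^{24\tau^2r}.$$

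The variable $\sqrt p\,r$ is uniformly sub-Gaussian, and $\tau^2\le\sqrt p$. The event $r>1/100$ contributes at most $Ce^{-cp}=o\{\phi(\tau)^8/p^2\}$. Hence $\mathbb EK^4\le C\phi(\tau)^8/p^2$. Together with (A.6) and $s^4\le\mathbb EK^4$, this yields

$$s\asymp\phi(\tau)^2/\sqrt p,\qquad\mathbb EK^4=O(s^4).$$

**Step 2: The signal.** The zeros of $He_{k-1}$ lie in $[-2\sqrt k,2\sqrt k]$, so $He_{k-1}(\tau)\ge(\tau/2)^{k-1}$. The event $p^{-1/2}\le|\rho_0|\le2p^{-1/2}$ has probability bounded away from zero.

On this event, the term $j=k$ of (2.3) has absolute value at least $c\phi(\tau)\tau^{k-1}p^{-k/2}$. By (A.2), all later terms together are at most $C\phi(\tau)\tau^kp^{-(k+1)/2}$, which is of smaller order. Thus

$$D(u)\ge c\,\phi(\tau)^2\tau^{2k-2}p^{-k}.\tag{A.8}$$

The assumption on $n$ now gives $nD(u)/s\to\infty$. By (A.5), $S_n/s\to\infty$ in probability. By Lemma A.1, every permuted statistic is $O_P(s)$. This proves (i).

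**Step 3: The MDD kernel.** With Lebesgue thresholds, $\|\chi(x)-\chi(x')\|^2=\mathbb E|\rho_0|\,\|x-x'\|$, which identifies $K$ as stated. By Mehler's formula, two half-space indicators whose normals have inner product $\rho$ have correlation at most $|\rho|$ in absolute value. Therefore

$$s^2=\iint\operatorname{Cov}\{I(X\in H),I(X\in H')\}^2\,d\nu\,d\nu\le\frac1p\Big\{\int\Phi(t)\Phi(-t)\,dt\Big\}^2.$$

Integrating (A.8) over $4\sqrt k\le\tau\le4\sqrt k+1$ gives $D(u)\ge cp^{-k}$. Neither (A.5) nor Lemma A.1 uses the total mass of $\nu$, so the argument of Step 2 proves (ii). ∎
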